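\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\pf}{\noindent Proof.\quad}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Model Uncertainty Mean-Field Control\\ without Saddle Points}
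\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study worst-case control of a scalar mean-field stochastic
differential equation with jumps, in which an opponent, nature, replaces the
law of the state by a measure-valued process. The maximum principles of Agram
and {\O}ksendal for this model describe Nash equilibria and saddle points. We
prove maximum principles that do not require a saddle point.

\medskip\noindent For convex control sets and smooth data we obtain a
necessary condition for Nash equilibria of players who each maximize a
worst-case payoff. It is sufficient under concavity. Our main result is a
global max-min principle for bounded, possibly nonconvex, control sets, with
controlled drift, diffusion and jumps. It assumes $C^2$ data, that nature
observes the noise with a fixed delay (possibly zero), and that the worst case
satisfies a Hessian bound and a quadratic growth condition. Peng's second
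adjoint is replaced by the value of a linear-quadratic problem for nature.

\medskip\noindent The two conditions on the worst case hold for large
quadratic penalties, if the payoff is Lipschitz in the state, the noise
coefficients are affine in nature's measure, and this measure ranges over a
bounded closed convex set containing the true laws. In the same regime there is
no saddle point as soon as the control influences the law. An explicitly solved
cash flow problem shows that the principle fails with Peng's adjoint.
\end{abstract}

\paragraph{MSC(2020):} 93E20, 49K35, 60H10, 60J76, 91A15.

\paragraph{Keywords:} Mean-field stochastic differential equation; model
uncertainty; measure-valued control; max-min problem; global maximum principle;
controlled jumps; delayed information.

\section{Introduction}

\noindent A controller of a mean-field system may not know which law enters
its coefficients. Agram and {\O}ksendal \cite{AO} model this by a second
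player, here called nature. Nature substitutes a measure-valued process
$\mu(t)$ for the law $M(t)$ of the state and is penalized for the distance
between the two. For convex control sets, \cite{AO} gives sufficient and
necessary maximum principles for Nash equilibria and saddle points of the
resulting games.

\medskip\noindent The problem that the controller has to solve is
\[
\text{maximize}\quad V(u):=\inf_{\mu}J(\mu,u).
\]
A saddle point solves it, but the penalty works against the existence of one.
Once $\mu$ is fixed, the controller gains by moving $M$ away from $\mu$. The
purpose of this paper is to obtain maximum principles for $V$ itself. The state
is scalar, as in \cite{AO}, and the coefficients may be random.

\begin{itemize}
\item Theorems \ref{suff} and \ref{nec} concern convex control sets and data
with Lipschitz gradients. Each of $n$ players has an arbitrary filtration and
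maximizes the infimum of a payoff over an $\LL^2$-bounded set of scenarios.
Worst cases need not exist or be unique. The game of \cite{AO} is the case of
two players with one scenario each.

\item Theorem \ref{main}, the main result, is a global principle for an
arbitrary bounded control set and $C^2$ data. Both sides may act on the drift,
the diffusion and the jumps. The controller has an arbitrary filtration, and
nature has delayed or full information. The worst case for the control under
study is assumed to be \emph{regular} (Definition \ref{reg}). An optimal
control then solves a static max-min problem at almost every time. If nature's
measures range over an affine space, we obtain the exact derivative of $V$
under spike variations.

\item Theorem \ref{pen} treats the penalty $\kappa|\mu-M|^2$ with $\kappa$
large. Suppose that the payoff is Lipschitz in the state, the noise coefficients
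are affine in $\mu$, and nature's range is bounded and contains the true laws.
Then every control has a regular worst case, so Theorem \ref{main} applies. If
the control influences the law, the upper and lower values differ by at least a
multiple of $\kappa$, so no saddle point exists.
\end{itemize}

\noindent Global maximum principles without an opponent go back to Peng
\cite{P}. For mean-field versions see Buckdahn \textit{et al} \cite{BLM}, Hao
and Meng \cite{HM}, where the jumps are uncontrolled, and Spille and Stannat
\cite{SS}. Controlled jumps were considered by Tang and Li \cite{TL}. Ma
\textit{et al} \cite{MMT} showed recently that they require the full Taylor
remainder of a conditional cost field. Their setting has a finite jump measure,
no mean field and no opponent. Our jump term is the counterpart of theirs.

\medskip\noindent Under model uncertainty, Hu and Wang \cite{HW} and, for
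mean-field systems with jumps, Li \textit{et al} \cite{LLP} treat convex control
sets and a weakly compact set of priors on a static parameter. The use of a
minimax theorem in Theorem \ref{nec} follows them, and the derivative formula
there is of Danskin type \cite{D}. Deterministic precursors are Warga \cite{W}
and Vinter \cite{V}. Delarue and Lavigne \cite{DL} characterize the saddle point
of a convex-concave robust mean-field problem. Leader-follower games are
studied by Bensoussan \textit{et al} \cite{BCS} and, in the zero-sum
linear-quadratic case, by Sun \textit{et al} \cite{SWW}, where the follower's
Riccati equation already enters the leader's problem. We know of no earlier
global principle for a nonlinear mean-field problem with an adapted opponent and
no saddle point.

\section{A Hilbert space of measures}

\noindent We use the space of deterministic measures from \cite{AO}.

\begin{definition}
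$\cM$ is the completion of the finite signed measures on $\R$ under the norm
\[
|m|^2=\int_\R\Big|\int_\R e^{ixy}m(dx)\Big|^2e^{-y^2}dy .
\]
It is a real separable Hilbert space. We put $\Phi(x):=\delta_x\in\cM$.
\end{definition}

\begin{lemma}\label{phi}
The map $\Phi$ is smooth, each of its derivatives is bounded, and
$|\Phi|=\pi^{1/4}<2$. The law of a random variable $X$ is $\E[\Phi(X)]$. In
particular $|\mathcal L(X)-\mathcal L(X')|\le C\,\E|X-X'|$.
\end{lemma}

\pf The Fourier transform embeds $\cM$ isometrically in $L^2(e^{-y^2}dy)$ and
sends $\Phi(x)$ to $e^{ixy}$. The $j$-th derivative $(iy)^je^{ixy}$ has a finite
norm that does not depend on $x$. Both $\mathcal L(X)$ and $\E[\Phi(X)]$ are
sent to $\E[e^{iXy}]$.\epf

\begin{example}
The closed convex hull of $\Phi(\R)$ is bounded and contains all probability
measures. The probability measures with second moment at most a given constant
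form a compact convex subset of $\cM$, since weak convergence of probability
measures implies convergence in $\cM$. Either set can serve as the set $K$
below.
\end{example}

\section{Preliminaries}

\noindent Let $B$ be a Brownian motion and $N$ an independent Poisson random
measure with L\'evy measure $\nu$ on $\R_0=\R\setminus\{0\}$. Let $\tilde N$ be
the compensated measure and $\mathbb F=(\cF_t)$ the augmented filtration that
they generate. The horizon is $T<\infty$.

\subsection{Spaces}

\begin{itemize}
\item $|\cdot|$ denotes the norm of any of the separable Hilbert spaces that
occur. $\LL^2$ is the space of predictable processes with
$\|\psi\|^2:=\E\int_0^T|\psi|^2dt<\infty$. Its inner product is $(\cdot,\cdot)$.
\item $\mathcal S^2$ is the space of adapted c\`adl\`ag processes with
$\E\sup_t|X(t)|^2<\infty$. Left limits are understood in integrands.
\item $\mathbb H:=\R\times\R\times L^2(\nu)$. For an $\mathbb H$-valued
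$\psi\in\LL^2$ we write
\[
\psi\cdot dS:=\psi^1dt+\psi^2dB(t)+\textstyle\int_{\R_0}\psi^3(\zeta)\tilde N(dt,d\zeta).
\]
\item For a subfiltration $\GG$, the process $\E[\psi(t)|\cG_t]$ is the
conditional expectation of $\psi$, under $dt\otimes\PP$, given the
$\GG$-predictable $\sigma$-field.
\end{itemize}

\subsection{Standard estimates}

\noindent By the \emph{SDE estimate} we mean the inequality
\[
\E\sup_t\Big|\int_0^t\psi\cdot dS\Big|^2\le
C\Big\{\E\Big(\int_0^T|\psi^1|dt\Big)^2+\|\psi^2\|^2+\|\psi^3\|^2\Big\},
\]
or its conditional version, followed by Gronwall's lemma. BSDEs with square
integrable data and Lipschitz driver are uniquely solvable by Picard iteration,
also when the driver contains expectations of the unknowns \cite{TL,BLP}. If the
driver is bounded by $C|\lambda|+|\psi|$, where $\lambda=(p,q,r)$ is the
solution, It\^o's formula gives, for stopping times $\tau\le T$,
\begin{equation}\label{bsde}
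|p(\tau)|^2+\E\Big[\int_\tau^T|\lambda|^2dt\Big|\cF_\tau\Big]\le
C\,\E\Big[|p(T)|^2+\int_\tau^T|\psi|^2dt\Big|\cF_\tau\Big].
\end{equation}

\section{The model uncertainty control problem}

\noindent Let $K\subset\cM$ be nonempty, closed and convex, and let $U$ be a
nonempty Borel subset of a separable Hilbert space. Write $y=(x,m)$ and
$z=(x,m,\mu)$. The variable $z$ ranges over the open convex set
\[
\mathcal O=\R\times\{m:|m|<2\}\times\{\mu:\operatorname{dist}(\mu,K)<1\}.
\]
For a $K$-valued $\mu\in\LL^2$ and a $U$-valued $u\in\LL^2$, consider
\begin{equation}\label{sde}
dX(t)=f(t,X(t),M(t),\mu(t),u(t))\cdot dS,\qquad X(0)=x_0,\qquad M(t)=\mathcal L(X(t)),
\end{equation}
where $f=(b,\sigma,\gamma)$ is $\mathbb H$-valued. In \cite{AO}, $f$ does not
depend on $m$. Put $Y=(X,M)$, $Z=Z^{\mu,u}=(X,M,\mu)$ and
\[
J(\mu,u)=\E\Big[g(Y(T))+\int_0^T\ell(t,Z(t),u(t))dt\Big].
\]
The following assumption is in force throughout. All bounds are uniform in the
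variables not displayed.

\begin{description}
\item[(A)] The data are jointly measurable, $f$ and $\ell$ are predictable, and
$g$ is $\cF_T$-measurable. They are continuous in $(z,u)$ and $C^1$ in $y$. The
gradient $\nabla_yf$ is bounded and, for some $\phi\in\LL^2$ with $\phi\ge1$,
\[
|f|+|\nabla_y\ell|+|\ell|^{1/2}\le C(\phi(t)+|x|+|\mu|+|u|),\qquad
|\nabla g|+|g|^{1/2}\le C(1+|x|).
\]
\end{description}
By Lemma \ref{phi} and Picard iteration, \eqref{sde} has a unique solution in
$\mathcal S^2$.

\begin{definition}[The Hamiltonian]
For $\lambda=(p,q,r)\in\mathbb H$ let
\[
H(t,z,u,\lambda)=\ell(t,z,u)+\langle\lambda,f(t,z,u)\rangle .
\]
The adjoint process $\lambda\in\mathcal S^2\times\LL^2\times\LL^2$ of a pair
$(\hat\mu,\hat u)$ is the solution of
\begin{equation}\label{adj}
\left\{\begin{array}{l}
dp(t)=-\{\partial_x\hat H(t)+\langle a(t),\Phi'(\hat X(t))\rangle\}dt
+q(t)dB(t)+\int_{\R_0}r(t,\zeta)\tilde N(dt,d\zeta),\\[2pt]
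p(T)=\partial_x\hat g+\langle a_T,\Phi'(\hat X(T))\rangle,\qquad
a(t):=\E[\nabla_m\hat H(t)],\quad a_T:=\E[\nabla_m\hat g].
\end{array}\right.
\end{equation}
A hat means evaluation along the pair. We also associate with the pair the
functions
\[
h(t,z,u)=H(t,z,u,\lambda(t))+\langle a(t),\Phi(x)\rangle,\qquad
h_T(y)=g(y)+\langle a_T,\Phi(x)\rangle .
\]
\end{definition}

\noindent In \cite{AO} the $m$-derivatives are placed in a separate
operator-valued equation and do not enter the equation for $p$. They are needed
there. Take $dX=u\,dt$, $x_0=0$, $\ell=0$ and $g=\langle\delta_1,m\rangle$, so
that $J=\sqrt\pi\,\E[e^{-(X(T)-1)^2/4}]$. Without the $a$-terms we would get
$\partial_uH=p=0$, although $u=0$ is not a critical point.

\medskip\noindent All our proofs start from an exact formula of the kind used by
Mou and Yong \cite{MY}.

\begin{lemma}\label{id}
Let $h,h_T$ be associated with $(\hat\mu,\hat u)$. For any other pair $(\mu,u)$,
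\begin{align*}
J(\mu,u)-J(\hat\mu,\hat u)={}&\E\big[h_T(Y(T))-\hat h_T-\langle\nabla\hat h_T,Y(T)-\hat Y(T)\rangle\big]\\
&+\E\int_0^T\{h(t,Z,u)-\hat h-\langle\nabla_y\hat h,Y-\hat Y\rangle\}dt .
\end{align*}
\end{lemma}

\pf The It\^o formula and \eqref{adj} give
\[
\E[\partial_x\hat h_T\,(X(T)-\hat X(T))]=\E\int_0^T\{\langle\lambda,f(t,Z,u)-\hat f\rangle-\partial_x\hat h\,(X-\hat X)\}dt .
\]
By Lemma \ref{phi},
$\E\langle a,\Phi(X)-\Phi(\hat X)\rangle=\E\langle\nabla_m\hat h,M-\hat M\rangle$,
and likewise at $T$. Substitute these identities in the right-hand side.\epf

\subsection{Nonzero-sum games}

\noindent Let $U=U_1\times\dots\times U_n$. Player $i$ has a subfiltration
$\GG^{(i)}$, data $\ell_i,g_i$ with payoff $J_i$, and a nonempty set $\MM_i$ of
$K$-valued scenarios. The set $\cA_i$ of admissible controls consists of the
$U_i$-valued $\GG^{(i)}$-predictable processes in $\LL^2$. These controls may
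themselves be measure-valued. Put $V_i(u)=\inf_{\mu\in\MM_i}J_i(\mu,u)$.

\begin{problem}
Find a Nash equilibrium, that is, a profile $\hat u$ such that
$V_i(v,\hat u_{-i})\le V_i(\hat u)$ for all $i$ and all $v\in\cA_i$.
\end{problem}

\noindent In this subsection we assume:
\begin{description}
\item[(B)] Each $U_i$ is convex and each $\MM_i$ is bounded in $\LL^2$. The
functions $f,\ell_i,g_i$ are $C^1$ in $(y,u)$, with gradients Lipschitz in
$(y,u)$. The gradient $\nabla_uf$ is bounded, $\nabla_u\ell_i$ satisfies the
same bound as $\nabla_y\ell_i$, and
$|\nabla_{(y,u)}\gamma(\zeta)|\le\bar\gamma(\zeta)$ for some
$\bar\gamma\in L^2(\nu)\cap L^4(\nu)$.
\end{description}
Fix $\hat u$, and let $G_i^\mu$ be the process $\nabla_{u_i}H_i$ along
$(\mu,\hat u)$ and its adjoint. Define
\[
\MM_i^\eps=\{\mu\in\MM_i:J_i(\mu,\hat u)\le V_i(\hat u)+\eps\},\qquad
\cC_i=\bigcap_{\eps>0}\overline{\operatorname{co}}\,\{G_i^\mu:\mu\in\MM_i^\eps\}.
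\]
The adjoints, and hence the $G_i^\mu$, are bounded in $\LL^2$ uniformly in
$\mu$. Thus $\cC_i$ is nonempty, convex and weakly compact. The maximum
condition for player $i$ is that some $G_i\in\cC_i$ satisfies
\begin{equation}\label{max}
\langle\E[G_i(t)|\cG^{(i)}_t],v(t)-\hat u_i(t)\rangle\le0\quad
dt\otimes\PP\text{-a.e., for every }v\in\cA_i .
\end{equation}

\begin{theorem}[Sufficient nonzero-sum maximum principle]\label{suff}
Assume (B). Suppose that for each $i$ condition \eqref{max} holds, and that
there is $\eps_0>0$ with the following property. For all $\mu\in\MM_i^{\eps_0}$,
the functions $(y,u_i)\mapsto h(t,y,\mu(t),u_i,\hat u_{-i}(t))$ and $h_T$
associated with $(\mu,\hat u)$ and $\ell_i,g_i$ are concave. Then $\hat u$ is a
Nash equilibrium.
\end{theorem}

\pf Let $v\in\cA_i$, $\eps\le\eps_0$ and $\mu\in\MM_i^\eps$. By Lemma \ref{id}
and concavity,
\[
V_i(v,\hat u_{-i})\le J_i(\mu,v,\hat u_{-i})\le V_i(\hat u)+\eps+(G_i^\mu,v-\hat u_i).
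\]
The inequality between the outer terms passes to the closed convex hull, so it
holds with $G_i$ in place of $G_i^\mu$. Use \eqref{max} and let
$\eps\to0$.\epf

\begin{theorem}[Necessary nonzero-sum maximum principle]\label{nec}
Assume (B). For every bounded $\pi\in\cA_i-\hat u_i$,
\begin{equation}\label{dan}
\lim_{\alpha\downarrow0}\frac{V_i(\hat u_i+\alpha\pi,\hat u_{-i})-V_i(\hat u)}{\alpha}
=\min_{G\in\cC_i}(G,\pi).
\end{equation}
These derivatives are all nonpositive if and only if \eqref{max} holds for some
$G_i\in\cC_i$. In particular, \eqref{max} holds for every player at a Nash
equilibrium.
\end{theorem}

\pf We drop the index $i$. Since $\pi$ is bounded and
$\bar\gamma\in L^2(\nu)\cap L^4(\nu)$, the fourth moment version of the SDE
estimate shows that the perturbation changes $Y$ by a process whose supremum
has $L^4$-norm at most $C\alpha$. The gradient of $h$ in $(y,u)$ has Lipschitz
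constant $C(1+|\lambda|+|a|)$. By Lemma \ref{id} and the Cauchy-Schwarz
inequality,
\[
J(\mu,\hat u+\alpha\pi)=J(\mu,\hat u)+\alpha(G^\mu,\pi)+O(\alpha^2),
\]
uniformly in $\mu$. Up to $O(\alpha)$, the quotient in \eqref{dan} is therefore
\[
\inf_\mu\big\{\alpha^{-1}(J(\mu,\hat u)-V(\hat u))+(G^\mu,\pi)\big\}.
\]
Put $\beta_\eps=\inf_{\mu\in\MM^\eps}(G^\mu,\pi)$. For every $\eps>0$, this
infimum lies between $\min(\beta_\eps,\eps/\alpha-C)$ and
$\beta_\eps+\eps/\alpha$. Hence it converges to $\sup_\eps\beta_\eps$ as
$\alpha\to0$. By weak compactness, $\sup_\eps\beta_\eps=\min_{\cC}(G,\pi)$.

The pairing is bilinear, $\cC$ is convex and weakly compact, and the directions
$\pi$ form a convex set. Sion's theorem \cite{S} gives
$\sup_\pi\min_{\cC}(G,\pi)=\min_{\cC}\sup_\pi(G,\pi)$. If all derivatives are
nonpositive, a single $G\in\cC$ thus satisfies $(G,\pi)\le0$ for all $\pi$.
Taking $\pi=(v-\hat u)\one_F$, with $F$ any $\GG$-predictable set on which
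$v-\hat u$ is bounded, we get \eqref{max}. The converse follows from
\eqref{dan}.\epf

\noindent If $\MM_i$ is a single point, so is $\cC_i$, and \eqref{max} is the
first order condition of \cite{AO}, with the adjoint \eqref{adj}. For $n=1$,
Theorem \ref{suff} verifies worst-case optimality without convexity in $\mu$.
The zero-sum theorem of \cite{AO} requires that convexity, and also requires $H$
and $g$ to be affine in $(x,m)$.

\subsection{Zero-sum game: regular worst cases}

\noindent From now on there is one controller, and (B) is replaced by:
\begin{description}
\item[(C1)] $U$ is bounded. The set $\cA$ consists of the $U$-valued processes
that are predictable for a given subfiltration $\GG^{(2)}$. Nature's filtration
is $\cG^{(1)}_t=\cF_{(t-\Delta)^+}$, with $0\le\Delta\le T$. The set $\MM$
consists of all $K$-valued $\GG^{(1)}$-predictable processes in $\LL^2$.
\item[(C2)] $f,\ell,g$ are $C^2$ in $z$, with bounded second derivatives. Both
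$\nabla_zf$ and $\nabla_z\ell(t,z,u)-\nabla_z\ell(t,z,u')$ are bounded, and
$\nabla_\mu\ell$ satisfies the same bound as $\nabla_y\ell$.
\item[(C3)] $|\sigma|\le C(1+|x|)$ and
$|\gamma(\zeta)|\le\bar\gamma(\zeta)(1+|x|)$ for some $\bar\gamma\in L^2(\nu)$.
\end{description}

\begin{problem}\label{prob}
Find $\hat u\in\cA$ that maximizes $V(u)=\inf_{\mu\in\MM}J(\mu,u)$.
\end{problem}

\noindent Let $K_0$ be the closed linear span of $K-K$. Let $\MM^+$ be the set
of $\GG^{(1)}$-predictable processes in $\LL^2$ with values in $K+K_0$ at
distance less than $1$ from $K$. If $K$ is affine, then $\MM^+=\MM$.

Fix $(\hat\mu,\hat u)\in\MM\times\cA$ and put $\hat J=J(\hat\mu,\hat u)$. For an
increment $d=(d_y,d_\mu)=(d_x,d_m,d_\mu)$ define
\[
R(t,d)=h(t,\hat Z+d,\hat u)-\hat h-\langle\nabla_z\hat h,d\rangle,
\]
and define $R_T(d_y)$ in the same way from $h_T$. For adapted processes $D,D'$
of increments let
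\begin{align*}
\cR(D)&=\int_0^TR(t,D(t))dt+R_T(D_y(T)),\\
Q(D,D')&=\int_0^T\nabla_z^2\hat h(D,D')dt+\nabla^2\hat h_T(D_y(T),D'_y(T)),\\
\|D\|_*^2&=\E\sup_t|D_y(t)|^2+\|D_\mu\|^2 .
\end{align*}
Put $G(t)=\E[\nabla_\mu\hat H(t)|\cG_t^{(1)}]$ and
$\Lambda(\mu)=\int_0^T\langle G,\mu-\hat\mu\rangle dt$. Lemma \ref{id} gives
\begin{equation}\label{id2}
J(\mu,\hat u)-\hat J=\E[\cR(Z^{\mu,\hat u}-\hat Z)+\Lambda(\mu)],\qquad\mu\in\MM^+ .
\end{equation}

\begin{definition}\label{reg}
A minimizer $\hat\mu$ of $J(\cdot,\hat u)$ over $\MM$ is a \emph{regular worst
case} for $\hat u$ if the following two conditions hold.
\begin{description}
\item[(R1)] There is a predictable $w\ge1$, with
$\E[\int_\tau^Tw^2dt|\cF_\tau]\le C$ for all stopping times $\tau\le T$, such
that for all $z\in\mathcal O$
\[
|\nabla_z^2h(t,z,\hat u(t))(d,d')|\le C|d|_t|d'|_t,\qquad\text{where }|d|_t:=w(t)|d_y|+|d_\mu| .
\]
\item[(R2)] There is $c>0$ such that
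$\E\cR(Z^{\mu,\hat u}-\hat Z)\ge c\|\mu-\hat\mu\|^2$ for all $\mu\in\MM^+$.
\end{description}
\end{definition}

\noindent Under (R1), a nonnegative adapted increasing process $A$ satisfies
$\E\int w^2A\,dt=\E\int_{[0,T]}(\int_s^Tw^2dt)\,dA(s)\le C\,\E A(T)$. Hence
$\E\int|D|_t^2dt\le C\|D\|_*^2$, and Taylor's formula yields
\begin{equation}\label{lip}
\begin{aligned}
\E|\cR(D)-\cR(D')|&\le C(\|D\|_*+\|D'\|_*)\|D-D'\|_*,\\
\E|Q(D,D')|&\le C\|D\|_*\|D'\|_* .
\end{aligned}
\end{equation}
The same bounds hold conditionally on $\cF_\tau$ for processes that vanish
before $\tau$. If $\hat\mu$ is a minimizer, apply \eqref{id2} and \eqref{lip} to
$\hat\mu+\alpha\one_F(\mu-\hat\mu)$, with $F$ a $\GG^{(1)}$-predictable set, and
let $\alpha\downarrow0$. This gives
\begin{equation}\label{foc}
\langle G,\mu-\hat\mu\rangle\ge0\quad dt\otimes\PP\text{-a.e., for all }\mu\in\MM,
\end{equation}
with equality if $K$ is affine. So for affine $K$, (R2) is simply quadratic
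growth of $J(\cdot,\hat u)$ at its minimum.

\begin{theorem}[Large penalties]\label{pen}
Let $\ell=\ell_0+\kappa|\mu-m|^2$, where (A) and (C1)--(C3) hold for
$f,\ell_0,g$. Suppose that $K$, $\partial_x\ell_0$ and $\partial_xg$ are
bounded, and that $\sigma,\gamma$ are affine in $\mu$. Suppose also that $K$
contains the true laws: for each $u\in\cA$ there is a deterministic $m^u\in\MM$
such that $\mu=m^u$ gives $M=m^u$. Then there is $\kappa_0$ such that for
$\kappa\ge\kappa_0$:
\begin{description}
\item[(i)] Every $u\in\cA$ has a unique worst case, and it is regular.
\item[(ii)] If $\|m^{u_1}-m^{u_2}\|>0$ for some $u_1,u_2\in\cA$, then
\[
\inf_\mu\sup_uJ-\sup_u\inf_\mu J\ge c_1\kappa,
\]
with $c_1>0$ independent of $\kappa$. In particular there is no saddle point.
\end{description}
\end{theorem}

\pf Let $\kappa\ge1$. The constants $C$ and $C_1$ do not depend on $\kappa$ or
$u$. Put $\Psi_u(\mu)=\mu-M^{\mu,u}$. Then
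$|J(\mu,u)-\kappa\|\Psi_u(\mu)\|^2|\le C$ and $\Psi_u(m^u)=0$, so $V(u)\le C$.
The SDE estimate gives
$|M^{\mu,u}(t)-M^{\mu',u}(t)|^2\le C\,\E\int_0^t|\mu-\mu'|^2ds$. By Gronwall's
lemma,
\begin{equation}\label{inv}
\|\mu-\mu'\|\le C_1\|\Psi_u(\mu)-\Psi_u(\mu')\|,\qquad\mu,\mu'\in\MM^+ .
\end{equation}
Taking $\mu'=m^{u_j}$, we find
$\max_j\|\Psi_{u_j}(\mu)\|\ge\|m^{u_1}-m^{u_2}\|/(2C_1)$ for every $\mu$. This
proves (ii).

For (i), consider any $\hat\mu\in\MM$ with $J(\hat\mu,u)\le V(u)+1$. Then
$\kappa\|\Psi_u(\hat\mu)\|\le C\sqrt\kappa$. The penalty enters \eqref{adj} only
through the summand $-2\kappa\E[\Psi_u(\hat\mu)(t)]$ of $a(t)$. Hence
$\|\lambda\|+\|a\|\le C\sqrt\kappa$. Since $a$ is deterministic, \eqref{bsde}
shows that $|p|\le C\sqrt\kappa$ and that
\[
w:=1+\kappa^{-1/2}(|\lambda|+|a|)\quad\text{satisfies}\quad
\E\Big[\int_\tau^Tw^2dt\Big|\cF_\tau\Big]\le C .
\]
The $\mu\mu$-block of the Hessian of $h$ contains neither $q$ nor $r$, because
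$\sigma,\gamma$ are affine in $\mu$. So the Hessian of $h-\kappa|\mu-m|^2$ is
bounded by $C\sqrt\kappa|d|_t|d'|_t$, and (R1) holds. The Taylor remainder of
the penalty is $\kappa|d_\mu-d_m|^2$. By \eqref{inv},
\[
\E\cR(Z^{\mu,u}-\hat Z)\ge(\kappa C_1^{-2}-C\sqrt\kappa)\|\mu-\hat\mu\|^2 .
\]
Thus (R2) holds with $c=1$ for large $\kappa$, at every such $\hat\mu$.

The functional $J(\cdot,u)$ is bounded and continuous on the complete space
$\MM$. Ekeland's principle \cite{E} gives $\mu_n\in\MM$ with
$J(\mu_n,u)\le V(u)+1/n$ and $J(\mu,u)\ge J(\mu_n,u)-\|\mu-\mu_n\|/n$ for all
$\mu\in\MM$. Differentiating along segments, we see that the term
$\E\Lambda(\mu)$ in \eqref{id2}, formed at $\hat\mu=\mu_n$, is at least $-C/n$
on $\MM$. Therefore $\|\mu_j-\mu_n\|^2\le1/j+C/n$, and $\mu_n$ converges to a
minimizer. It is unique by \eqref{id2}, \eqref{foc} and (R2).\epf

\subsection{Zero-sum game: the global max-min principle}

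\noindent Let $\hat\mu$ be a regular worst case for $\hat u$. A spike variation
displaces the state, and nature can answer the displacement after the delay
$\Delta$. We describe the result by two auxiliary problems, in both of which
the law is frozen at $\hat M$.

\medskip\noindent\emph{Small displacements.} For $t\in(0,T)$, let
$\mathbb V_t$ be the space of $K_0$-valued $\GG^{(1)}$-predictable
$\eta\in\LL^2$ that vanish up to time $t+\Delta$. Let $D^{t,\eta}$ be zero
before $t$ and equal to $(x,0,\eta)$ on $[t,T]$, where
\begin{equation}\label{lin}
dx=(\partial_x\hat f\,x+\nabla_\mu\hat f\,\eta)\cdot dS,\qquad x(t)=1 .
\end{equation}
Define
\begin{equation}\label{P}
P(t)=\essinf_{\eta\in\mathbb V_t}\E[Q(D^{t,\eta},D^{t,\eta})|\cF_t].
\end{equation}

\noindent\emph{Finite displacements.} Let $\tau$ be a stopping time,
$\theta\in L^2(\cF_\tau)$, and let $\mu\in\MM^+$ equal $\hat\mu$ up to time
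$\tau+\Delta$. Let $D^{\tau,\theta,\mu}$ be zero before $\tau$ and equal to
$(X-\hat X,0,\mu-\hat\mu)$ on $[\tau,T]$, where
\[
dX=f(s,X,\hat M,\mu,\hat u)\cdot dS,\qquad X(\tau)=\hat X(\tau)+\theta .
\]
With $\MM_\tau$ the set of such $\mu$ that belong to $\MM$, define
\begin{equation}\label{Edef}
\cE(\tau,\theta)=\essinf_{\mu\in\MM_\tau}\E[\cR(D^{\tau,\theta,\mu})+\Lambda(\mu)|\cF_\tau].
\end{equation}
Let $\cE^k$ be the same infimum under the extra constraint
$|\mu-\hat\mu|\le k$. By a \emph{jump time} we mean a stopping time $\tau$ such
that, on $\{\tau\le T\}$, the measure $N$ has an atom $(\tau,\zeta_\tau)$.

\begin{lemma}\label{aux}
\begin{description}
\item[(a)] $P$ has a bounded predictable version. For each $t\in(0,T)$ and
$\alpha>0$ there is a bounded $\eta\in\mathbb V_t$ with
\[
\E\Big[\int_t^T|\eta|^2ds\Big|\cF_t\Big]\le C,\qquad
\E Q(D^{t,\eta},D^{t,\eta})\le\E P(t)+\alpha,
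\]
where $C$ does not depend on $t$ or $\alpha$.
\item[(b)] There is a predictable field $e(t,\zeta,\theta)$, continuous in
$\theta$ and bounded by $C\theta^2$, such that
$\cE(\tau,\theta)=e(\tau,\zeta_\tau,\theta)$ on $\{\tau\le T\}$ for all jump
times $\tau$ and all $\theta\in L^2(\cF_\tau)$. For such $\tau$, the infimum in
\eqref{Edef} may be restricted to those $\mu$ with
$\E[\int|\mu-\hat\mu|^2ds|\cF_\tau]\le C\theta^2$. The same holds for $\cE^k$,
with the same constants and with fields $e^k\downarrow e$ a.e.
\end{description}
\end{lemma}

\noindent The proof is in the Appendix. For $\varphi=H,f,b,\sigma,\gamma$ write
\[
\delta\varphi(t,\mu,v)=\varphi(t,\hat Y(t),\mu,v)-\varphi(t,\hat Y(t),\hat\mu(t),\hat u(t)),
\]
with $H$ evaluated at $\lambda(t)$. The \emph{extended Hamiltonian} is
\[
\cH(t,\mu,v)=\delta H(t,\mu,v)+\tfrac12P(t)\,\delta\sigma(t,\mu,v)^2
+\int_{\R_0}e\big(t,\zeta,\delta\gamma(t,\mu,v,\zeta)\big)\nu(d\zeta),
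\]
and $\cH^k$ is defined in the same way with $e^k$. For $v\in\cA$ put
\[
\underline{\cH}(t;v)=\essinf_{\mu\in\MM}\E[\cH(t,\mu(t),v(t))|\cG_t^{(1)}],
\]
the essential infimum being taken with respect to $dt\otimes\PP$.

\begin{theorem}[Global max-min principle]\label{main}
Assume (A) and (C1)--(C3). Let $\hat\mu$ be a regular worst case for
$\hat u\in\cA$.
\begin{description}
\item[(i)] For every $\mu\in\MM$,
\[
\E[\cH(t,\mu(t),\hat u(t))|\cG^{(1)}_t]\ge c|\mu(t)-\hat\mu(t)|^2\quad dt\otimes\PP\text{-a.e.}
\]
Hence $\underline{\cH}(\cdot;\hat u)=0$, and the infimum is attained at
$\hat\mu$.
\item[(ii)] Let $v\in\cA$, and let $u^\eps$ equal $v$ on $(t,t+\eps]$ and
$\hat u$ elsewhere. Then $\underline{\cH}(\cdot;v)$ is integrable and, for a.e.\ $t$,
\[
\liminf_{\eps\downarrow0}\frac{V(u^\eps)-V(\hat u)}{\eps}\ge\E[\underline{\cH}(t;v)].
\]
If $K$ is affine, then for a.e.\ $t$ the limit exists and equality holds.
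\item[(iii)] If $\hat u$ solves Problem \ref{prob}, then for every $v\in\cA$
\[
\E[\underline{\cH}(t;v)]\le\E[\underline{\cH}(t;\hat u)]=0\quad\text{for a.e.\ }t .
\]
If moreover $\GG^{(2)}\subset\GG^{(1)}$, for instance if $\Delta=0$, then
$\E[\underline{\cH}(t;v)|\cG^{(2)}_t]\le0$ $dt\otimes\PP$-a.e.
\end{description}
\end{theorem}

\noindent The proof rests on an expansion of $J(\mu^\eps,u^\eps)$ that is valid
for every reply $\mu^\eps$ within $\LL^2$-distance $C\sqrt\eps$ of $\hat\mu$. We
first set up its notation.

Put $\Gamma=\phi+|\hat X|+|\hat\mu|+|\lambda|+|a|\in\LL^2$. By (A) and (C2),
\begin{equation}\label{gam}
\begin{gathered}
|f(t,\hat Z+d,u)|+|\nabla_zh(t,\hat Z+d,u)|\le C(\Gamma+|d|),\\
|h(t,\hat Z+d,u)-h(t,\hat Z+d,u')|\le C\Gamma(\Gamma+|d|).
\end{gathered}
\end{equation}
Let $I=(t,t+\eps]$. By Lebesgue's differentiation theorem, a.e.\ $t\in(0,T)$
satisfies
\begin{equation}\label{leb}
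\E\int_I\Gamma^2ds\le C\eps,\qquad\E\int_I|P(s)-P(t)|ds=o(\eps).
\end{equation}
Fix such a $t$, and a truncation level $L\ge1$. The symbols $O$ and $o$ refer to
$\eps\to0$ with $L$ fixed. Constants $C$ depend on neither $L$ nor $\eps$, and
$\eps$ is small depending on $L$. We write $A\approx A'$ if
\[
\lim_{L\to\infty}\limsup_{\eps\to0}|A-A'|/\eps=0 .
\]
Let $\mu^\eps\in\MM^+$, which may depend on $L$, satisfy
\begin{equation}\label{near}
\operatorname{dist}(\mu^\eps,K)\le\tfrac12,\qquad\|\mu^\eps-\hat\mu\|^2\le C\eps .
\end{equation}
On $I$ we abbreviate $\delta\varphi=\delta\varphi(s,\mu^\eps(s),v(s))$. The
following objects depend on $\mu^\eps$ only through its values on $I$.

\begin{itemize}
\item $\tau$ is the first time in $I$ at which $N$ has an atom with
$|\zeta|>1/L$, and $\tau=\infty$ if there is none. Thus
$\PP(\tau<\infty)=O(\eps)$. We put
$\theta=\delta\gamma(\tau,\zeta_\tau)\one_{\{\tau<\infty\}}$.
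\item $I_1=\{s\notin I:s\le\tau+\Delta\}$ and
$I_2=\{s\notin I:s>\tau+\Delta\}$. Both sets are $\GG^{(1)}$-predictable.
\item $\varsigma$ is the first time $s\ge t$ at which $|\hat X(s)|>L$, or
$|\int_t^s\delta\sigma\,dB|\ge L\sqrt\eps$, or $s=t+\eps$. We put
$\xi(s)=\int_t^{s\wedge\varsigma}\delta\sigma\,dB$ for $s\ge t$, $\xi=0$ before
$t$, and $\xi_\Delta(s)=\xi(s-\Delta)$.
\item $\eta$ is given by Lemma \ref{aux}(a) with $\alpha=L^{-4}$, and
$D^*=(x^*,0,\eta):=D^{t,\eta}$.
\end{itemize}

\noindent We have $|\xi|\le L\sqrt\eps$ and, by (C3), $\E\xi(T)^2\le C\eps$. For
an integrable $F$, $\E[F|\cF_{t+\eps}]\to\E[F|\cF_t]$ in $L^1$. Therefore
\begin{equation}\label{rc}
\E[\xi(T)^2F]=\E\big[\xi(T)^2\,\E[F|\cF_t]\big]+o(\eps),\qquad
\sup_s|\E[\xi(s)F]|=o(\sqrt\eps),
\end{equation}
uniformly for $F$ in compact subsets of $L^1$. The process $\eta$ is bounded and
vanishes up to $t+\Delta$, and $\xi$ is constant after $t+\eps$. Together with
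\eqref{rc} for $F=\int|\eta|^2ds$, this gives
\begin{equation}\label{xe}
\|(\xi-\xi_\Delta)\eta\|^2=O(\eps^2),\qquad\|\xi_\Delta\eta\|^2\le C\eps .
\end{equation}
Finally, the compensation formula, Lemma \ref{aux}(b) and (C3) give
\begin{equation}\label{comp}
\E\cE(\tau,\theta)=\E\int_I\one_{\{s\le\tau\}}\int_{|\zeta|>1/L}e(s,\zeta,\delta\gamma)\,d\nu\,ds
\approx\E\int_I\int_{\R_0}e(s,\zeta,\delta\gamma)\,d\nu\,ds,
\end{equation}
and likewise for $\cE^k$.

\begin{lemma}\label{exp}
Put $\tilde\mu=\hat\mu+(\mu^\eps-\hat\mu)\one_{I_2}$ and
$\rho=(\mu^\eps-\hat\mu-\xi_\Delta\eta)\one_{I_1}$. Then
$\hat\mu+\rho\in\MM^+$ for small $\eps$, and
\begin{align*}
J(\mu^\eps,u^\eps)-\hat J\approx{}&\E\int_I\{\delta H+\tfrac12P\,\delta\sigma^2\}ds
+\E\cR(D^{\tau,\theta,\tilde\mu})\\
&+\E\cR(Z^{\hat\mu+\rho,\hat u}-\hat Z)
+\E\int_{I_1\cup I_2}\langle G,\mu^\eps-\hat\mu\rangle ds .
\end{align*}
\end{lemma}

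\noindent The proof is in the Appendix. The third term is deliberately left
unexpanded. The process $\rho$ may concentrate on small sets, where Taylor's
formula is of no use, but by (R2) the term has the right sign.

\medskip\noindent Proof of Theorem \ref{main}.\quad
\emph{Step 1: a good reply.} Fix $v\in\cA$, an integer $k$, and $\mu\in\MM$ with
$\mu-\hat\mu$ bounded. Let $\mu^\eps=\mu$ on $I$. This determines $\xi$ and
$\theta$. The family in \eqref{Edef} is stable under pasting on sets of
$\cF_\tau$. By Lemma \ref{aux}(b) there is therefore $\mu^*\in\MM_\tau$ with
$|\mu^*-\hat\mu|\le k$, $\|\mu^*-\hat\mu\|^2\le C\E\theta^2\le C\eps$ and
\[
\E[\cR(D^{\tau,\theta,\mu^*})+\Lambda(\mu^*)]\le\E\cE^k(\tau,\theta)+\eps^2 .
\]
Put $\mu^\eps=\hat\mu+\xi_\Delta\eta$ on $I_1$ and $\mu^\eps=\mu^*$ on $I_2$. By
\eqref{xe}, \eqref{near} holds. Also $\rho=0$ and
$\|\tilde\mu-\mu^*\|^2\le k^2\eps\PP(\tau<\infty)=O(\eps^2)$. By \eqref{lip},
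replacing $\mu^*$ by $\tilde\mu$ changes $\E\cR$ by $o(\eps)$. By \eqref{foc}, it
does not increase $\Lambda$. Lemma \ref{exp} and \eqref{comp} now give, for
a.e.\ $t$,
\begin{equation}\label{up}
\limsup_{L\to\infty}\limsup_{\eps\to0}\frac1\eps
\Big\{J(\mu^\eps,u^\eps)-\hat J-\E\int_{I_1}\langle G,\mu^\eps-\hat\mu\rangle ds\Big\}
\le\E\cH^k(t,\mu(t),v(t)).
\end{equation}
For a.e.\ $t$, the right-hand side decreases to $\E\cH(t,\mu(t),v(t))$ as
$k\to\infty$.

\emph{Step 2: proof of (i).} Take $v=\hat u$. By \eqref{id2}, \eqref{foc} and
(R2), the expression in braces in \eqref{up} is at least
$c\,\E\int_I|\mu-\hat\mu|^2ds$. Hence
\[
\E[\cH(t,\mu(t),\hat u(t))-c|\mu(t)-\hat\mu(t)|^2]\ge0\quad\text{for a.e.\ }t .
\]
An arbitrary $\mu\in\MM$ may be replaced by $\hat\mu$ outside any
$\GG^{(1)}$-predictable set on which $\mu-\hat\mu$ is bounded. Since
$\cH(t,\hat\mu,\hat u)=0$, (i) follows. By \eqref{gam} and (C3),
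\[
|\cH(t,\mu,v)-\cH(t,\mu,\hat u)|\le C\Gamma(\Gamma+|\mu-\hat\mu|).
\]
Together with (i), this gives
$|\underline{\cH}(t;v)|\le C\,\E[\Gamma^2(t)|\cG^{(1)}_t]$, which is integrable.

\emph{Step 3: the lower bound in (ii).} Let $\mu\in\MM$ and
$n=\|\mu-\hat\mu\|$. The SDE estimate, \eqref{gam}, \eqref{leb} and (C3) give
\[
\|Z^{\mu,u^\eps}-\hat Z\|_*\le C(n+\sqrt\eps),\qquad
\|Z^{\mu,u^\eps}-Z^{\mu,\hat u}\|_*\le C\sqrt\eps(1+n).
\]
Write $Z=Z^{\mu,u^\eps}$. By Lemma \ref{id}, and then \eqref{lip}, (R2),
\eqref{foc} and \eqref{gam},
\begin{align*}
J(\mu,u^\eps)-\hat J&=\E[\cR(Z-\hat Z)+\Lambda(\mu)]+\E\int_I\{h(s,Z,v)-h(s,Z,\hat u)\}ds\\
&\ge cn^2-C\sqrt\eps(1+n)(n+\sqrt\eps)\ge\tfrac c2n^2-C\eps .
\end{align*}
The first line also gives $J(\hat\mu,u^\eps)-\hat J\le C\eps$. So $V(u^\eps)$ is
finite, and any $\mu^\eps\in\MM$ with $J(\mu^\eps,u^\eps)\le V(u^\eps)+\eps^2$
satisfies \eqref{near}. Apply Lemma \ref{exp} to it. The third term is
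nonnegative by (R2). By \eqref{foc} and \eqref{Edef}, the second and fourth
terms add up to at least $\E\cE(\tau,\theta)$. Use \eqref{comp} and let
$L\to\infty$. Since $\mu^\eps$ does not depend on $L$,
\[
\liminf_{\eps\to0}\frac{V(u^\eps)-V(\hat u)}\eps
\ge\liminf_{\eps\to0}\frac1\eps\E\int_I\cH(s,\mu^\eps,v)ds
\ge\liminf_{\eps\to0}\frac1\eps\int_I\E\underline{\cH}(s;v)ds .
\]
The last limit is $\E\underline{\cH}(t;v)$ for a.e.\ $t$.

\emph{Step 4: equality for affine $K$.} In this case the reply of Step 1 belongs
to $\MM$, and the integral over $I_1$ in \eqref{up} vanishes. So the upper limit
of the quotient in (ii) is at most $\E\cH(t,\mu(t),v(t))$ for a.e.\ $t$. By
pasting and truncation there are $\mu_j\in\MM$, with $\mu_j-\hat\mu$ bounded,
such that $\E[\cH(t,\mu_j,v)|\cG^{(1)}_t]$ decreases to $\underline{\cH}(t;v)$.
Monotone convergence completes the proof of (ii).

\emph{Step 5: proof of (iii).} The first assertion follows from (i) and (ii).
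Suppose $\GG^{(2)}\subset\GG^{(1)}$, and let $F$ be a $\GG^{(2)}$-predictable
set. By (i),
$\underline{\cH}(\cdot\,;v\one_F+\hat u\one_{F^c})=\one_F\underline{\cH}(\cdot\,;v)$.
Thus $\E\int\one_F\underline{\cH}(t;v)dt\le0$ for all such $F$, which is the
second assertion.\epf

\noindent If $K$ is a single point, or if $\Delta=T$, then
$\mathbb V_t=\{0\}$ and \eqref{P} is the usual representation of Peng's second
adjoint. If $K$ is a point and the data do not depend on $\mu$, then (R2) is
void. In that case (R1) holds if $f$ is affine in $y$, or, by \eqref{bsde}, if
$\partial_x\ell$ and $\partial_xg$ are bounded. Theorem \ref{main} then becomes
a global maximum principle without an opponent. It applies to each player of an
ordinary Nash equilibrium, the other controls being absorbed in the random
coefficients. When $K$ is not affine, \eqref{P} ignores the constraint on
nature's answer, and we do not claim equality in (ii).

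\section{Optimal risk taking for a mean-field cash flow under uncertainty}

\noindent At each time a firm either accepts a risk, $u(t)=1$, and earns a
premium at rate $\beta$, or declines it, $u(t)=0$. The deviation of its cash
flow from a target is
\[
dX(t)=\langle\chi,\mu(t)-M(t)\rangle dt+u(t)\Big\{dB(t)+\int_{\R_0}\gamma_0(\zeta)\tilde N(dt,d\zeta)\Big\},
\]
where $\chi$ is a unit vector in $K=\cM$ and $\gamma_0\in L^2(\nu)$. With
$\kappa>T$, the performance is
\[
J(\mu,u)=\E\Big[\int_0^T\{\beta u(t)+\kappa|\mu(t)-M(t)|^2\}dt-X(T)^2\Big].
\]
Put
\[
\Sigma=1+\int\gamma_0^2d\nu,\qquad\Pi(t)=-\frac{\kappa}{\kappa-T+t},\qquad
\Pi_\Delta(t)=\Pi((t+\Delta)\wedge T).
\]

For fixed $u$, the map $\mu\mapsto\psi=\mu-M$ is a bijection of $\MM$. Let
$\bar X(t)=\E[X(t)|\cG^{(1)}_t]$. It has the same drift as $X$, and its
martingale part is that of $X$ delayed by $\Delta$. Hence
$\E X(T)^2=\E\bar X(T)^2+\Sigma\,\E\int_{T-\Delta}^Tu\,dt$. Since
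$\Pi'=\Pi^2/\kappa$ and $\Pi(T)=-1$, the It\^o formula for $\Pi\bar X^2$ gives
\begin{equation}\label{sq}
J(\mu,u)=\Pi(0)x_0^2+\E\int_0^T(\beta+\Sigma\Pi_\Delta)u\,dt
+\kappa\|\psi+\kappa^{-1}\Pi\bar X\chi\|^2 .
\end{equation}

\begin{theorem}
Suppose that $\beta>\Sigma$ and $t^*:=T-\Delta-\kappa(1-\Sigma/\beta)>0$. The
unique optimal control and its unique worst case are
\[
\hat u=\one_{(t^*,T]},\qquad
\hat\mu(t)=\hat M(t)+\frac{\E[\hat X(t)|\cG^{(1)}_t]}{\kappa-T+t}\,\chi .
\]
The worst case is regular, and $P=2\Pi_\Delta$,
$e(t,\zeta,\theta)=\Pi_\Delta(t)\theta^2$. If $P$ and $e$ are computed without
nature's answer, as in the usual global maximum principle, then the inequality
in Theorem \ref{main}(iii) fails on $(0,t^*)$. The game has no saddle point.
\end{theorem}

\pf The formulas for $\hat u$ and $\hat\mu$ follow from \eqref{sq}, since
$\beta+\Sigma\Pi_\Delta$ is negative before $t^*$ and positive after it. Here
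$\nabla_mH=-\nabla_\mu H$, and $G=0$ by \eqref{foc}. So $a=0$, and (R1) holds
with $w=1$. Moreover
\[
\E\cR(Z^{\mu,\hat u}-\hat Z)=\kappa\|\psi-\hat\psi\|^2-\E|X(T)-\hat X(T)|^2
\ge(\kappa-T)\|\psi-\hat\psi\|^2
\]
and $\|\mu-\hat\mu\|\le C\|\psi-\hat\psi\|$, which gives (R2). Both \eqref{P}
and \eqref{Edef} reduce to minimizing
\[
\kappa\int_{(t+\Delta)\wedge T}^T|\eta|^2ds-\Big(\theta+\int_{(t+\Delta)\wedge T}^T\langle\chi,\eta\rangle ds\Big)^2,
\]
with $\theta=1$ and a factor $2$ in the case of \eqref{P}. The minimum is
$\Pi_\Delta(t)\theta^2$.

We have $p(t)=-2\E[\hat X(T)|\cF_t]$, and $\hat X(T)$ is independent of
$\cF_{t^*}$. So $q=r=0$ on $(0,t^*)$, and there
$\underline{\cH}(t;1)=\beta+\Sigma\Pi_\Delta(t)<0$, in agreement with
\eqref{sq}. Without nature's answer, that is with $\eta=0$, we get $P=-2$ and
$e=-\theta^2$. The same quantity then becomes $\beta-\Sigma>0$.

By uniqueness, a saddle point would have to be $(\hat\mu,\hat u)$. Then
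$\hat u$ would maximize $J(\hat\mu,\cdot)$. Theorem \ref{main} without an
opponent, with $\hat\mu$ absorbed in the coefficients, would give
$\beta-\Sigma\le0$, a contradiction.\epf

\section{Appendix}

\noindent Proof of Lemma \ref{aux}.\quad
\emph{Step 1: (R2) survives freezing the law.} The idea that a small part of the
population does not move the law is familiar from mean-field games \cite{LL}.
Let $\tau$ be a jump time or a positive constant. Then $\cF_\tau$ has no atoms in
$\{\tau\le T\}$. Let $\mu\in\MM^+$ equal $\hat\mu$ up to $\tau+\Delta$, and put
$n(\mu)^2=\E[\int|\mu-\hat\mu|^2ds|\cF_\tau]$. We claim that
\begin{equation}\label{fr}
\E[\cR(D^{\tau,0,\mu})|\cF_\tau]\ge c\,n(\mu)^2 .
\end{equation}
By truncation and \eqref{lip} we may assume that $\mu-\hat\mu$ is bounded. Split
a given $F\in\cF_\tau$, $F\subset\{\tau\le T\}$, into sets
$F_1,\dots,F_j\in\cF_\tau$ of probability at most $1/j$. Put
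$\mu_i=\hat\mu+\one_{F_i}(\mu-\hat\mu)\in\MM^+$ and
$D^i=\one_{F_i}D^{\tau,0,\mu}$. The conditional SDE estimate gives
$\|D^i\|_*\le Cj^{-1/2}$ and $\E\sup|D^i_x|\le C/j$. By Lemma \ref{phi},
\[
|M^{\mu_i,\hat u}-\hat M|\le C\,\E|X^{\mu_i,\hat u}-\hat X-D^i_x|+C/j .
\]
So the SDE estimate yields $\|Z^{\mu_i,\hat u}-\hat Z-D^i\|_*\le C/j$. By (R2)
and \eqref{lip}, $\E\cR(D^i)\ge c\|\mu_i-\hat\mu\|^2-Cj^{-3/2}$. Summing over
$i$ and letting $j\to\infty$ proves \eqref{fr}.

\emph{Step 2: part (b).} Denote the conditional expectation in \eqref{Edef} by
$\mathcal J(\theta,\mu)$. The conditional form of \eqref{lip} gives
\[
|\mathcal J(\theta,\mu)-\mathcal J(\theta',\mu)|\le C(|\theta|+|\theta'|+n(\mu))|\theta-\theta'| .
\]
With \eqref{fr} and \eqref{foc}, it follows that
$\mathcal J(\theta,\mu)\ge\frac c2n(\mu)^2-C\theta^2$, while
$\mathcal J(\theta,\hat\mu)\le C\theta^2$. For a large constant $C'$, replacing
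$\mu$ by $\hat\mu$ on $\{n(\mu)>C'|\theta|\}$ therefore does not increase
$\mathcal J$. Consequently
\begin{equation}\label{el}
\cE(\tau,0)=0,\qquad|\cE(\tau,\theta)-\cE(\tau,\theta')|\le C(|\theta|+|\theta'|)|\theta-\theta'| .
\end{equation}

Partition $\R_0$ into countably many sets of finite $\nu$-measure. Let
$0=\tau_0<\tau_1<\tau_2<\dots$, where $\tau_1,\tau_2,\dots$ are the jump times
with marks in one of these sets, and let $\theta$ be rational. The process
$\cE(\tau_i,\theta)\one_{[\tau_i,T]}$ is bounded and has a continuous
compensator. Martingale representation of the compensated process shows that
$\cE(\tau_i,\theta)$ is the value at $(\tau_i,\zeta_{\tau_i})$ of a predictable
field. Use this field to define $e(\cdot,\cdot,\theta)$ on
$(\tau_{i-1},\tau_i]$, for marks in the chosen set. The predictable set where
\eqref{el} fails for $e$ at rational arguments is not charged by $N$. Put $e=0$
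there, and extend $e$ to real $\theta$ by continuity.

By pasting, $\cE(\tau,\theta)=\cE(\tau',\theta')$ on
$\{\tau=\tau',\theta=\theta'\}$. With \eqref{el}, this gives the representation
for all jump times and all random $\theta$. The same argument applies to
$\cE^k$, and $\cE^k\downarrow\cE$ by truncation of $\mu-\hat\mu$.

\emph{Step 3: part (a).} For $\eta\in\mathbb V_t$, let $D^\circ$ be defined like
$D^{t,\eta}$, but with $x(t)=0$. If $\eta$ is bounded, then
$\alpha^{-1}D^{t,0,\hat\mu+\alpha\eta}\to D^\circ$ in $\|\cdot\|_*$ as
$\alpha\to0$. By \eqref{fr}, (R1) and dominated convergence,
\[
\E[Q(D^\circ,D^\circ)|\cF_t]\ge2cn^2,\qquad n^2:=\E\Big[\int|\eta|^2ds\Big|\cF_t\Big].
\]
This extends to all $\eta\in\mathbb V_t$ by density. Since
$D^{t,\eta}=D^{t,0}+D^\circ$, the conditional expectation in \eqref{P} is at
least $cn^2-C$. For $\eta=0$ it is at most $C$. Hence $|P|\le C$. The required
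$\eta$ is obtained by pasting, by truncation, and by replacing $\eta$ with $0$
where $n$ is large.

Finally, let $(\eta_i)$ be dense among the $K_0$-valued $\GG^{(1)}$-predictable
elements of $\LL^2$. The infimum in \eqref{P} may be taken over the processes
$\eta_i\one_{(t+\Delta,T]}$. For each $i$, the conditional expectation is
adapted and $L^1$-continuous in $t$, so it has a predictable version. Hence so
does $P$.\epf

\noindent Proof of Lemma \ref{exp}.\quad Since $\xi_\Delta\eta\to0$ uniformly,
$\hat\mu+\rho\in\MM^+$ for small $\eps$. Put $Z=Z^{\mu^\eps,u^\eps}$ and
$D'=Z^{\hat\mu+\rho,\hat u}-\hat Z$. Let $D$ be $Z-\hat Z$ with its
$\mu$-component replaced by $0$ on $I$. By the SDE estimate and
\eqref{gam}--\eqref{near}, \eqref{xe},
\begin{equation}\label{size}
\|D\|_*+\|D'\|_*\le C\sqrt\eps,\qquad\E\Big(\int_I|\delta b|\,ds\Big)^2\le C\eps^2 .
\end{equation}
By the Chebyshev and Doob inequalities, $\PP(\varsigma<t+\eps)\le CL^{-2}$. So
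(C3) gives
\begin{equation}\label{tr}
\E\int_\varsigma^{t+\eps}\delta\sigma^2ds\approx0,\qquad
|\delta\sigma|\le CL\ \text{ on }(t,\varsigma].
\end{equation}

\emph{Step 1: the interval $I$.} By \eqref{gam}, the integrand of Lemma \ref{id}
differs on $I$ from $\delta H+R(s,D)$ by at most
$C(\Gamma+|D_y|+|\mu^\eps-\hat\mu|)|D_y|$. The expected integral of this bound
over $I$ is $O(\eps^{3/2})$. Hence
\begin{equation}\label{s1}
J(\mu^\eps,u^\eps)-\hat J=\E\int_I\delta H\,ds+\E\cR(D)
+\E\int_{I_1\cup I_2}\langle G,\mu^\eps-\hat\mu\rangle ds+o(\eps).
\end{equation}

\emph{Step 2: after the jump.} We show that
\begin{equation}\label{s2}
\|D\one_{[\tau,T]}-D^{\tau,\theta,\tilde\mu}\|_*^2+\|D'\one_{[\tau,T]}\|_*^2
+\|\xi D^*\one_{[\tau,T]}\|_*^2=o(\eps).
\end{equation}
For the last term this is dominated convergence. Since $N$ has independent
increments, $\PP(s-\Delta\le\tau<\infty\,|\,\cG_s^{(1)})=O(\eps)$ uniformly. So
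\[
\|\psi\one_{(\tau,\tau+\Delta]}\|^2=O(\eps)\|\psi\|^2
\]
for every $\GG^{(1)}$-predictable $\psi$. The $\mu$-components in the first two
terms of \eqref{s2} are supported in $[\tau,\tau+\Delta]$, and therefore
contribute $O(\eps^2)$. So do the $m$-components, because $D_m$ and $D'_m$ are
deterministic and $\PP(\tau<\infty)=O(\eps)$.

For the $x$-components, the compensation formula gives
\[
\E\big[\one_{\{\tau<\infty\}}(|D_x(\tau)-\theta|^2+|D'_x(\tau)|^2)\big]
=O(1)\,\E\int_I(|D_y|^2+|D'_y|^2)ds=O(\eps^2).
\]
The only other forcing in their equations is $\delta f$ on $I\cap(\tau,T]$. Its
drift is controlled by \eqref{size}. Its martingale part has second moment at
most $C\eps\,\E[\one_{\{\tau<\infty\}}(1+\sup|\hat X|^2)]=o(\eps)$. The SDE
estimate gives \eqref{s2}.

\emph{Step 3: before the jump.} Put $\Xi=(D-D'-\xi D^*)\one_{[0,\tau)}$. We show
that $\|\Xi\|_*^2\approx0$. Before $\tau$, the component $\Xi_\mu$ equals
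$-\xi\eta$ on $I$ and $(\xi_\Delta-\xi)\eta$ elsewhere. So
$\|\Xi_\mu\|^2=O(\eps^2)$.

By Lemma \ref{phi},
$D_m-D'_m=\E[\Phi(\hat X+D_x)-\Phi(\hat X+D'_x)]$. We use the boundedness of
$\Phi$ on $\{\tau\le s\}$ and Taylor's formula elsewhere. This gives
\begin{equation}\label{s3m}
|\Xi_m(s)|\le C\,\E|\Xi_x(s)|+|\E[\xi(s)x^*(s)\Phi'(\hat X(s))]|+O(\eps)
=C\,\E|\Xi_x(s)|+o(\sqrt\eps),
\end{equation}
uniformly in $s$. The last step is \eqref{rc}, which applies because
$s\mapsto x^*(s)\Phi'(\hat X(s))$ is $L^1$-continuous on $[t,T]$. A cancellation
of this kind is also central in \cite{BLM}.

By the product rule, before $\tau$ we have
\begin{align*}
d\Xi_x={}&F\cdot dS+\one_I\Big\{\delta b-\one_{(t,\varsigma]}\delta\sigma\,\nabla_z\hat\sigma D^*
-\int_{|\zeta|>1/L}\delta\gamma\,d\nu\Big\}ds\\
&+\one_I\,\delta\sigma\,(1-\one_{(t,\varsigma]}x^*)\,dB
+\one_I\int_{|\zeta|\le1/L}\delta\gamma\,\tilde N(ds,d\zeta),
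\end{align*}
where $F=f(s,Z,u^\eps)-f(s,\hat Z+D',\hat u)-\xi\nabla_z\hat fD^*-\one_I\delta f$.
The total variation of the $ds$-term in braces has second moment $o(\eps)$. The
Brownian term has second moment $\approx0$, by \eqref{tr} and because
$x^*(s)\to1$ in $L^2$ as $s\downarrow t$. The last term has second moment at
most $C\eps\int_{|\zeta|\le1/L}\bar\gamma^2d\nu\approx0$.

On $I$ we have $|F|\le C(|D_y|+|D'_y|+|\xi D^*|)$, so $\|F\one_I\|^2=o(\eps)$.
Outside $I$ and before $\tau$,
\[
|F|\le C|\Xi|+CL\sqrt\eps\,|D^*|\min(1,|D'|+|\xi D^*|).
\]
The last summand has squared norm $o(\eps)$ by dominated convergence. The SDE
estimate and \eqref{s3m} now give $\|\Xi\|_*^2\approx0$.

Since $R(s,0)=R_T(0)=0$, the functional $\cR$ is additive over $[0,\tau)$ and
$[\tau,T]$. Steps 2 and 3, together with \eqref{lip} and \eqref{size}, yield
\begin{equation}\label{s3}
\E\cR(D)\approx\E\cR(D^{\tau,\theta,\tilde\mu})+\E\cR(D'+\xi D^*).
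\end{equation}

\emph{Step 4: splitting the last term.} This step is in the spirit of the
Br\'ezis-Lieb lemma \cite{BL}. For increments $d,d^*$,
\begin{align*}
&R(s,d+d^*)-R(s,d)-\nabla^2_z\hat h(d,d^*)-\tfrac12\nabla_z^2\hat h(d^*,d^*)\\
&\quad=\int_0^1\!\!\int_0^1\big\{\nabla_z^2h(s,\hat Z+\alpha'(d+\alpha d^*),\hat u)-\nabla_z^2\hat h\big\}
(d+\alpha d^*,d^*)\,d\alpha'\,d\alpha .
\end{align*}
For $d=D'$ and $d^*=\xi D^*$, the absolute value of this is at most
$\varpi_\eps(|D'|_s+|\xi D^*|_s)L\sqrt\eps|D^*|_s$. Here $\varpi_\eps$ is bounded
by (R1), and tends to $0$ in measure by continuity of the Hessian. The terminal
term is treated in the same way. By the Cauchy-Schwarz inequality and dominated
convergence,
\begin{equation}\label{s4}
\E\cR(D'+\xi D^*)=\E\cR(D')+\E Q(D',\xi D^*)+\tfrac12\E Q(\xi D^*,\xi D^*)+o(\eps).
\end{equation}
Since $\xi$ is constant after $t+\eps$, we have
$\E Q(\xi D^*,\xi D^*)=\E[\xi(T)^2Q(D^*,D^*)]+o(\eps)$. The variable
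$\E[Q(D^*,D^*)|\cF_t]-P(t)$ is nonnegative with mean at most $L^{-4}$, and
$\xi^2\le L^2\eps$. By \eqref{rc}, \eqref{leb} and \eqref{tr},
\begin{equation}\label{s4b}
\E Q(\xi D^*,\xi D^*)\approx\E[P(t)\xi(T)^2]=\E\int_t^\varsigma P(t)\,\delta\sigma^2ds
\approx\E\int_IP\,\delta\sigma^2ds .
\end{equation}

\emph{Step 5: the cross term.} Put $W=\xi D'/\eps$. Then $\|W\|_*\le CL$ and
$\E Q(D',\xi D^*)=\eps\,\E Q(W,D^*)$. The process
$\eta'=W_\mu\one_{(t+\Delta+\eps,T]}$ belongs to $\mathbb V_t$. Let
$W'=(x',0,\eta')$, where $x'$ solves \eqref{lin} with control $\eta'$ and initial
value $0$. For every real $\alpha$,
\[
\E Q(D^*+\alpha W',D^*+\alpha W')\ge\E P(t)\ge\E Q(D^*,D^*)-L^{-4}.
\]
It follows that $|\E Q(W',D^*)|\le CL^{-2}\|\eta'\|\le C/L$. We now show that
$\E Q(W-W',D^*)\to0$ for fixed $L$, one component at a time.

The $m$-component is $\xi D'_m/\eps$, where $D'_m$ is deterministic and
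$O(\sqrt\eps)$. It is uniformly bounded. By \eqref{rc}, its pairing with any
integrable process tends to $0$, and so does the pairing of its terminal value
with any integrable variable.

The $\mu$-component is bounded in $\LL^2$ and supported in $(t,t+\Delta+\eps]$.
For $s\le t+\Delta$ the variable $\rho(s)$ is $\cF_t$-measurable. So $W_\mu(s)$
is then $\cF_{t+\eps}$-measurable and has conditional mean $0$ given $\cF_t$. By
right continuity of the filtration, the $\mu$-component tends weakly to $0$.

For the $x$-component, the product rule gives
$dW_x=(\nabla_z\hat f\,W+\psi)\cdot dS$, where
\[
|\psi|\le CL\eps^{-1/2}\min(|D'|,|D'|^2)+CL\eps^{-1}\one_I|D'_y| .
\]
Here we used \eqref{tr} and the fact that $\rho=0$ on $I$. By \eqref{size},
$\psi$ is bounded in $\LL^2$ and tends to $0$ in $L^1$. Hence it tends weakly to
$0$ in $\LL^2$. Thus $W_x-x'$ solves a fixed linear equation, with initial value
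$0$ and a forcing term that tends weakly to $0$. By \eqref{lip}, its
contribution is a bounded linear functional of that forcing term, and so tends
to $0$.

We conclude that $\E Q(D',\xi D^*)\approx0$. Combining this with \eqref{s1},
\eqref{s3}, \eqref{s4} and \eqref{s4b} proves the lemma.\epf

\end{document}
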